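\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{Question}{Q}
\newtheorem{Answer}{A}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}

\title{Oriented UniGNN: a Complete Framework for Recursive Hypergraphs\\
and Arbitrary Permutation Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive hypergraphs, whose hyperedges may contain other hyperedges, describe
ordered, nested and multi-relational data in one language. Message-passing
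networks such as UniGNN cannot separate all of them, and the known way to obtain
a complete equivariant model is to try all $n!$ orderings of the vertices.
We show that orientation removes this cost. Once the $2^{n+1}$ oriented subsets
of the vertex set are adjoined, a Generalized Weisfeiler-Leman test of one fixed
order separates all recursive hypergraphs, whatever their rank and depth.
A canonical form of an input of size $m$ can then be computed equivariantly in
time $2^{O(n)}m^{O(1)}$. If the subsets are adjoined without orientations, the
order needed is $(1+o(1))\log_2 n$, already at depth two, and the cost returns
to $n^{\Theta(n)}$. As consequences, every action of every permutation group of
degree $n$ has a complete equivariant network with a number of units polynomial
in $2^n$ and the input size, and the Schweitzer--Wiebking bound for canonizing
hereditarily finite objects can be achieved by a choiceless algorithm.
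\end{abstract}

\section{Introduction}

A hyperedge often carries more structure than a set of vertices. Its members may
be ordered, may play different roles, or may be hyperedges themselves
\cite{Yadati}. Recursive hypergraphs cover all these cases. They also encode
relations of unbounded arity, codes, and explicitly listed permutation groups.

Huang and Yang \cite{UniGNN} described hypergraph neural networks by a two-stage
message-passing rule, UniGNN, and showed that its power is that of the
1-dimensional Generalized Weisfeiler-Leman test (1-GWL) \cite{Boker}. They
proposed to look for stronger networks based on high-order tests. Several
hierarchies have since been built \cite{Zhang,WidthWall,RCR}. However, no test
on tuples of a fixed number of vertices or hyperedges is \emph{complete}, that
is, able to separate all non-isomorphic inputs. This fails even for graphs
\cite{CFI}.

Completeness can be bought by pooling over all orderings of the $n$ vertices
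\cite{Murphy}, at a cost of $n!=2^{\Theta(n\log n)}$. Algorithms that may make
arbitrary choices do better. Luks \cite{Luks} tests hypergraph isomorphism in
time $2^{O(n)}$, and Schweitzer and Wiebking \cite{SW} canonize recursive
hypergraphs of size $m$ in time $2^{O(n)}m^{O(1)}$. These algorithms store
individual permutations of the input vertices. An equivariant network must treat
all images of such a permutation alike, and there may be $n!$ of them. This
leads to the following question:

\textit{Can equivariant message passing be complete on recursive hypergraphs at
a simply exponential cost?}

\paragraph{Contributions}
We divide the question into three parts.

\begin{Question}
Is there a GWL test of fixed order, and of cost $2^{O(n)}m^{O(1)}$, that is
complete for all ranks and depths?
\end{Question}
\begin{Question}
Is it enough to pass messages between tuples of hyperedges and arbitrary sets of
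vertices?
\end{Question}
\begin{Question}
What does equivariance cost for other data types and other symmetry groups?
\end{Question}

Our answers are as follows.

\begin{Answer}
Yes. It suffices to adjoin the oriented subsets of the vertex set. The resulting
test also determines all orbits and yields a canonical form
(Theorem~\ref{thm:main}).
\end{Answer}
\begin{Answer}
No. Without orientations the order must be about $\log_2 n$, which is enough to
write down an ordering of the vertices (Theorem~\ref{thm:lower}).
\end{Answer}
\begin{Answer}
The same construction is complete for every action of every permutation group of
degree $n$ (Corollary~\ref{cor:groups}). It also gives choiceless canonization
of all hereditarily finite objects in time $2^{O(n)}m^{O(1)}$
(Corollary~\ref{cor:cpt}).
\end{Answer}

\section{Preliminaries}

\subsection{Notations}

Let $V$ be a set of $n\ge1$ vertices, and let $[n]=\{1,\dots,n\}$. An
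\emph{object} over $V$ is, inductively, a vertex or a finite set of objects.
Numbers, tuples and maps are encoded as sets in the usual way. A
\emph{recursive hypergraph} is a pair $H=(V,\E)$, where $\E$ is a finite set of
objects. It has depth one if the members of $\E$ are subsets of $V$, and depth
two if they are families of subsets.

The \emph{nodes} of $H$ are the vertices, the set $\E$, and everything reached
from $\E$ by repeatedly taking members. Their number $m$ is the \emph{size} of
$H$. The \emph{incidence structure} $I(H)$ consists of the nodes, the membership
relation, and unary predicates for $V$ and $\{\E\}$.

A bijection between vertex sets extends to objects. This defines isomorphisms
and the group $\Aut(Y)\le\Sym(V)$ of an object $Y$. A \emph{copy} of $Y$ is an
object $\pi Y$, where $\pi:V\to[n]$ is a bijection. A copy is written as a
string that lists its nodes and their members.

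For a permutation group $G$ and a coloring or set $\chi$, we write $G_\chi$ for
the stabilizer. The \emph{distinguishing number} $D(G)$ is the least number of
colors in a coloring with trivial stabilizer. A transitive group is
\emph{quasiprimitive} if all its nontrivial normal subgroups are transitive.
Primitive groups are quasiprimitive.

\subsection{High-order Neural Networks}

\paragraph{Tuple-based Models}
Zhang et al.\ \cite{Zhang} and Jiang et al.\ \cite{WidthWall} give strict
hierarchies for hypergraph networks. Aivasiliotis et al.\ \cite{RCR}
characterize a relational test by homomorphism counts from structures of bounded
generalized hypertree width. Yang \cite{Yang} obtains completeness on graphs by
taking line graphs an unbounded number of times. For a general group $\Gamma$, a
hidden layer indexed by $\Gamma$ itself is universal \cite{Ravanbakhsh}. Maron
et al.\ \cite{Maron} show that the alternating group requires tensors of order
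linear in $n$. Theorem~\ref{thm:lower} combines this parity obstruction with the
construction of Cai, F\"urer and Immerman \cite{CFI}.

\paragraph{Set-based Models}
The dense Weisfeiler-Leman algorithm of Curticapean et al.\ \cite{Dense} colors
tuples of vertex subsets of a graph. It is characterized by homomorphism counts
from graphs of bounded cliquewidth. Oriented faces are used in simplicial
networks \cite{Bodnar}, where they are the faces of the input complex. We use
all faces of the simplex on $V$.

\subsection{Canonization}

\paragraph{Without Choices}
Choiceless Polynomial Time with counting (CPT) computes with hereditarily finite
sets and makes no arbitrary choices. It contains fixed-point logic with counting
(FPC), and it can try all orderings of $n$ elements when $n!$ is polynomial in
the input size \cite{BGS}. Laubner \cite{Laubner} reached logarithmic $n$ for
graphs, using the algorithm of Corneil and Goldberg \cite{CG}. We know of no
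earlier choiceless bound of the form $2^{O(n)}m^{O(1)}$ for recursive
hypergraphs. Hereditarily finite sets that store parities were used by Dawar,
Richerby and Rossman \cite{DRR}.

\paragraph{With Choices}
We use two published results. The first is applied only to copies, whose
vertices are already numbered. The second builds on \cite{Seress,Dolfi} and
depends on the classification of finite simple groups.

\begin{fact}[\cite{SW}]\label{fact:SW}
Given an object over $[n]$ with $M$ nodes, one can compute a canonical form, an
isomorphism onto it, and generators of its automorphism group in time
$2^{O(n)}M^{O(1)}$.
\end{fact}

\begin{fact}[{\cite[Corollary 4]{DHM}}]\label{fact:D}
If $L\le\Sym(\Delta)$ is quasiprimitive and does not contain $\Alt(\Delta)$,
then $D(L)\le4$.
\end{fact}

\section{Oriented UniGNN: a Complete Framework}

\subsection{Adjoin the Oriented Faces}

A \emph{face} over $V$ is an expression $\pm v_1\wedge\dots\wedge v_j$ with
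$j\ge0$ distinct vertices, where exchanging two vertices changes the sign. Each
subset of $V$, including $\emptyset$, underlies exactly two faces, called its
\emph{orientations}. If $v$ occurs in $\alpha$, the \emph{contraction}
$\alpha/v$ is defined by $\alpha=v\wedge(\alpha/v)$. We regard faces as objects:
the two empty faces are $0$ and $1$, and any other face $\alpha$ is the set of
pairs $(v,\alpha/v)$. All faces together have $2^{O(n)}$ nodes.

The \emph{oriented completion} $\widehat H$ is obtained from $I(H)$ by adding one
new element for each face, the ternary relation $\{(\alpha,v,\alpha/v)\}$, and
unary predicates for the faces and for the positive empty face. It has
\[
N=m+2^{n+1}
\]
elements, and the added part does not depend on $\E$. For comparison, the
\emph{plain completion} $H^+$ adds one new marked element for each subset of
$V$, together with its membership relation.

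\subsection{Towards High-order Message Passing}

Let $A$ be the universe of a structure whose relations have arity at most $k$.
Form a hypergraph on $A^k$ whose hyperedges are the \emph{lines}: a line of
direction $j$ consists of all tuples with given entries outside coordinate $j$.
Label each tuple $a$ by the equalities and relations among its entries, and run
1-GWL:
\begin{equation}
\text{($k$-GWL)}\quad
\begin{cases}
l^t_e=\bigl(\text{direction of }e,\ \ms{l^t_b}_{b\in e}\bigr)\\
l^{t+1}_a=\ms{(l^t_a,l^t_e)}_{e\ni a}
\end{cases}.
\end{equation}
Shorter tuples are padded by repeating their last entry. Two structures are
\emph{distinguished} if their multisets of labels differ in some round. For
$k\ge2$ this is the oblivious Weisfeiler-Leman test. Two tuples have the same
labels in all rounds exactly when they have the same type in the $k$-variable
counting logic $C^k$. Equivalence in $C^k$ is characterized by the bijective
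$k$-pebble game \cite{CFI,Hella,Otto}.

An \emph{Oriented UniGNN} of order $k$ is a UniGNN on this hypergraph of lines,
built from $\widehat H$, with the direction as a hyperedge feature. With
injective aggregators it reproduces the labels of $k$-GWL, by the induction in
\cite[Theorem 1]{UniGNN}.

\paragraph{Table Programs}
We describe computations of this kind by programs. A \emph{table} maps the tuples
in $A^j$ to strings. A \emph{table program of width $k$} has finitely many
tables, all with $j\le k$. It starts from the tables of equality and of the input
relations, and has two instructions:
\begin{align}
T(x)&:=g\bigl(T_1(x_1),\dots,T_r(x_r)\bigr),\label{eq:update}\\
T(x)&:=\text{the sorted list of }T'(x,y)\text{ over }y\in A.\label{eq:aggregate}
\end{align}
Here $x$ is a tuple of variables, each $x_i$ is a list of variables from $x$, and
$g$ is computable in polynomial time. Loops are controlled by tables of arity
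zero. The program never sees an ordering of $A$, so it is equivariant.

\begin{proposition}\label{prop:tables}
Every entry $T(a)$ computed by a table program of width $k\ge2$ is determined by
the $k$-GWL labels of $a$. Tables of arity zero agree on structures that $k$-GWL
does not distinguish. Both statements hold for arbitrary functions $g$. If the
program runs in polynomial time, its output tables are definable in FPC.
\end{proposition}

All proofs are in the appendix.

\section{How Powerful are Oriented UniGNNs?}

\subsection{Completeness at a Fixed Order}

\begin{theorem}\label{thm:main}
There are an absolute constant $k$ and a table program of width $k$ with the
following property. For every recursive hypergraph $H=(V,\E)$ with $n$ vertices
and size $m$, the program runs on $\widehat H$ in time $2^{O(n)}m^{O(1)}$ and
computes a copy of $(\E,X)$ for every node $X$. In particular:
\begin{enumerate}
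\item \textbf{Local Level.} Nodes $X_1$ of $H_1$ and $X_2$ of $H_2$ have the same
$k$-GWL labels in $\widehat H_1$ and $\widehat H_2$ if and only if some
isomorphism $H_1\to H_2$ maps $X_1$ to $X_2$.
\item \textbf{Global Level.} $k$-GWL distinguishes $\widehat H_1$ and
$\widehat H_2$ if and only if $H_1\not\cong H_2$. The copy computed for $X=\E$ is
a canonical form of $H$.
\end{enumerate}
\end{theorem}

Thus any invariant of $H$ that an ordinary algorithm computes can also be
computed equivariantly, at an additional cost of $2^{O(n)}m^{O(1)}$. For
symmetric threshold circuits, exponential dependence on $n$ is unavoidable
already on graphs \cite{CFI,DW}.

The proof builds copies of larger and larger parts of $H$. Its main step passes
from two objects to their pair, which requires finding their relative position
without ordering the vertices. This step has three ingredients.
\begin{enumerate}
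\item A coloring with $36$ colors reduces any permutation group to the symmetries
of a rooted forest, up to the parities of sibling permutations.
\item Two forests on the same vertices can be traversed together by a depth-first
search whose state consists of a few sets.
\item There may be linearly many parities, too many to hold in a bounded tuple.
But each Fourier coefficient of their joint distribution involves only one
product of parities for each forest, and such a product fits in a single face.
\end{enumerate}
All auxiliary variables are released after the step, so the width does not grow.
Unordered sets are reduced to pairs by a dynamic program over subsets of $V$, in
the manner of Luks \cite{Luks}. Replacing an object by its symmetries and working
on a numbered copy follows Schweitzer and Wiebking \cite{SW}.

\subsection{Effect of Orientations}

The oriented completion has at most twice as many elements as the plain one. The
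next theorem shows how much the signs contribute.

\begin{theorem}\label{thm:lower}
For every $k\ge2$ there are non-isomorphic recursive hypergraphs $H_1,H_2$ of
depth two, with $n=\Theta(k^22^k)$ vertices and size $2^{O(n)}$, such that
$k$-GWL does not distinguish $H_1^+$ and $H_2^+$. Conversely, order
$\lceil\log_2n\rceil+O(1)$ on plain completions separates all non-isomorphic
recursive hypergraphs with $n$ vertices.
\end{theorem}

On these inputs the plain test needs $n^{\Omega(n)}$ tuples, while the oriented
test needs $2^{O(n)}$. The hyperedges in the construction are chains of sets, so
they simply encode ordered hyperedges.

\section{Applications}

\subsection{Arbitrary Symmetry Groups}

Let $\Gamma\le\Sym(V)$ act on a finite set $I$, and let the input be a signal
$S\subseteq I$. Take as universe the disjoint union of $I$, $V$ and the faces
over $V$. Label each $k$-tuple by its $\Gamma$-orbit and by which of its entries
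lie in $S$. Message passing from these labels is $\Gamma$-equivariant, and its
wiring does not depend on $S$.

\begin{corollary}\label{cor:groups}
There is an absolute constant $k$ such that, for all $\Gamma$ and $I$, $k$-GWL
with these initial labels distinguishes two signals if and only if they lie in
different $\Gamma$-orbits.
\end{corollary}

This network has $(|I|+n+2^{n+1})^k$ tuples per layer. The regular representation
used in \cite{Ravanbakhsh} has $|\Gamma|$ units, which can be $n!$.

\subsection{Choiceless Computation}

\begin{corollary}\label{cor:cpt}
FPC captures polynomial time on oriented completions. A choiceless program with
counting computes a canonical form of $H$ from $I(H)$ with $2^{O(n)}m^{O(1)}$
steps and active objects. For every constant $c$, CPT captures polynomial time on
\begin{enumerate}
\item recursive hypergraphs with $n\le c\log m$;
\item $M$-vertex graphs with a marked set of at most $c\log M$ vertices whose
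individualization makes color refinement discrete.
\end{enumerate}
\end{corollary}

Trying all orderings gives the last two statements only for
$O(\log m/\log\log m)$ and $O(\log M/\log\log M)$ vertices. A recent preprint
\cite{OpenAI}, which we do not use, announces that CPT does not capture
polynomial time on all structures.

\section{Conclusion}

Oriented faces make a fixed level of the GWL hierarchy complete for recursive
hypergraphs of every rank and depth, and for signals under any permutation group.
Unoriented faces do not. These results concern expressive power and asymptotic
cost. We have not optimized the order $k$, and the full construction is too large
to train. It remains to find the least possible order, and to determine which
subfamilies of faces suffice for restricted classes of inputs.

\appendix
\section{Proofs}

\subsection{Proof for Proposition~\ref{prop:tables}}

\begin{proof}
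The $C^k$-type of a tuple determines the type of every list of at most $k$ of its
entries. If the tuple has length less than $k$, its type also determines how many
one-element extensions of each type it has. By induction on the executed
instructions, each table entry is therefore a function of the $C^k$-type, and
$C^k$-equivalent structures have the same control flow.

In FPC, store a table as a relation between a time step, a tuple and a bit
position. Instruction \eqref{eq:update} is definable by the Immerman--Vardi
theorem on the ordered number sort; see \cite{Otto}. For \eqref{eq:aggregate},
the positions of $T'(x,y)$ in the sorted list are found by counting the entries
smaller than it and the entries equal to it.
\end{proof}

\subsection{Permutation Groups and Forests}

Coloring a group along its block systems is a standard method
\cite{Dolfi,Duyan,Sabatini}. We need a version that keeps the large alternating
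factors and describes them explicitly.

A \emph{block} of $G\le\Sym(\Omega)$ is a set $B$ with $|B|\ge2$ whose translates
are pairwise equal or disjoint. It may meet several orbits. We regard $\Alt(B)$
as fixing all points outside $B$.

\begin{lemma}\label{lem:blocks}
Every nontrivial $G\le\Sym(\Omega)$ has a block $B$, with set of translates $\B$,
for which one of the following holds.
\begin{enumerate}
\item[(a)] There is $\psi:\bigcup\B\to[6]$ such that every element of $G_\psi$
that stabilizes a member of $\B$ fixes it pointwise.
\item[(b)] $|B|\ge7$ and $\Alt(B)\le G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that no block satisfies (a). Let $\Delta$ be any block inside one orbit,
and let $L_\Delta$ be the transitive group that $G_\Delta$ induces on it. We make
four observations.

(i) \emph{If $L_\Delta$ is quasiprimitive, then $|\Delta|\ge7$ and
$L_\Delta\ge\Alt(\Delta)$.} Otherwise $D(L_\Delta)\le6$ by Fact~\ref{fact:D}.
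Transporting a distinguishing coloring to each translate of $\Delta$ gives (a).

(ii) \emph{$L_\Delta$ has no regular normal subgroup.} Suppose $R$ is one, and
take a minimal block $B\subseteq\Delta$. Then $L_B$ is primitive, and $R_B$
induces a regular normal subgroup of it. This contradicts (i).

(iii) \emph{$\Delta$ is not a grid.} By a grid we mean two $L_\Delta$-invariant
partitions, into $a\ge2$ rows and $b\ge2$ columns, with each row meeting each
column in one point. Suppose there is one, with $a\le b$. Color exactly $i$
points of the $i$-th row red and the others blue. An element preserving this
coloring stabilizes every row. If it also stabilizes a column, it fixes that
column pointwise. Transporting the coloring to the translates of $\Delta$ gives
(a), with $B$ a column.

(iv) \emph{$L_\Delta$ has no nontrivial normal subgroups $K,K'$, equal or not,
that commute elementwise.} Suppose it has. Replace $\Delta$ by an orbit of $KK'$.
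Both groups remain nontrivial, since the orbits of a normal subgroup of a
transitive group have equal size. Now every $K$-orbit meets every $K'$-orbit, and
these intersections have equal size. If the size is one, we have a grid.
Otherwise an intersection $B$ is a block on which $K_B$ and $K'_B$ induce
commuting transitive normal subgroups of $L_B$. Such subgroups are regular,
contrary to (ii).

Let $M$ be a minimal normal subgroup of $G$, and $\Delta$ any nontrivial
$M$-orbit. By (iv), $M$ is nonabelian, so $M=S_1\times\dots\times S_t$ with the
$S_i$ nonabelian simple. The group induced by $M$ on $\Delta$ is normal in
$L_\Delta$ and is a direct product of nonabelian simple groups. Hence it is a
product of minimal normal subgroups of $L_\Delta$. By (iv) there is only one such
subgroup. It is transitive, so $L_\Delta$ is quasiprimitive. By (i), $M$ induces
$\Alt(\Delta)$ and $|\Delta|\ge7$.

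Thus exactly one $S_i$ acts nontrivially on each nontrivial $M$-orbit. The
supports of the $S_i$ are disjoint, and $G$ permutes them. So the support $U$ of
$S_1\cong A_b$, where $b\ge7$, is a block consisting of natural orbits of $S_1$.
If there is only one such orbit, (b) holds.

Suppose there are several. As $b\ge7$, the actions on them are equivalent. So the
classes of points of $U$ with equal stabilizers in $S_1$ form a $G_U$-invariant
partition, and each class meets each $S_1$-orbit in $U$ once. If some $G_U$-orbit
in $U$ contains several $S_1$-orbits, it is a grid, contrary to (iii). Otherwise
each of these $S_1$-orbits is $G_U$-invariant. Then two distinct points of one
class form a block that satisfies (a) with constant $\psi$, again a
contradiction.
\end{proof}

A \emph{forest} on $\Omega$ is a rooted forest with vertex set $\Omega$ and a
label on each vertex. A \emph{class} is a maximal set of vertices with the same
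parent and the same label. A forest is \emph{odd} if its roots have distinct
labels and all its classes have odd size. An \emph{orientation} $\omega$ of an odd
forest $F$ assigns an orientation $\omega(C)$ to each class $C$ with $|C|\ge3$.
There are at most $2^{|\Omega|}$ of them.

\begin{lemma}\label{lem:forest}
For every $G\le\Sym(\Omega)$ there are a coloring $\chi:\Omega\to[36]$, an odd
forest $F$ on $\Omega$ and an orientation $\omega$ of $F$ such that
\[
\Aut(F,\omega)\le G_\chi\le\Aut(F).
\]
For $\Omega=[n]$ they can be computed from generators of $G$ in time $2^{O(n)}$.
\end{lemma}

\begin{proof}
A \emph{rotation} of three members of a class is an automorphism of $F$ of order
three that permutes them cyclically and fixes every vertex outside their three
subtrees.

\emph{Step 1.} We find $\chi$ and an odd forest $F$ such that $G_\chi\le\Aut(F)$
and $G_\chi$ contains a rotation of any three members of any class. We use
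induction on $|\Omega|$. If $G=1$, make all points roots with distinct labels.
Otherwise take $\B$ from Lemma~\ref{lem:blocks}. Let $\bar\Omega$ be the partition
of $\Omega$ into the members of $\B$ and singletons. Let $\bar G$ be the group
induced on $\bar\Omega$ by $G_\psi$ in case (a), and by $G$ in case (b). Induction
gives $\bar\chi$ and $\bar F$ for $\bar G$.

In both cases we select a \emph{leader} in each part. The leaders inherit the
parent relation and the labels of $\bar F$. The other points of a part become
children of its leader, with labels not used in $\bar F$. Singleton parts keep
their color under $\bar\chi$.

In case (a), order one member of each $G_\psi$-orbit on $\B$ linearly, and
transport the orders by $G_\psi$. This is well defined by (a). The leader of a
block is its first point, and its other points are labeled by their positions.
On $B\in\B$ put $\chi=(\psi,\eta)\in[6]^2$, where the values of $\eta$ on the
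first two points encode $\bar\chi(B)$, and $\eta=1$ elsewhere. Since $\bigcup\B$
is $G$-invariant, $G_\chi\le G_\psi$. It follows that $G_\chi$ is the preimage of
$\bar G_{\bar\chi}$ in $G_\psi$, and that it preserves $F$. All new classes are
singletons. The group $G_\psi$ acts faithfully on $\bar\Omega$, and each of its
elements fixes pointwise every part that it stabilizes. So rotations lift to
rotations.

In case (b), choose the leaders arbitrarily. If $|B|$ is odd, also choose one
further \emph{spare} point in each $B\in\B$. The remaining points of $B$ form a
set $C_B$ of odd size at least five. Use one new label for all the sets $C_B$ and
another for the spare points. If $\bar\chi(B)=a$, color $C_B$ with $a$, the leader
with $a+1$ and the spare point with $a+2$, modulo $36$. The majority color on $B$
is $\bar\chi(B)$. Hence $G_\chi$ maps into $\bar G_{\bar\chi}$ and preserves $F$.
It maps onto $\bar G_{\bar\chi}$, because a lift to $G$ can be corrected by the
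2-transitive groups $\Alt(B)$ so as to respect leaders and spare points.

The groups $\Alt(C_B)\le G_\chi$ supply the rotations of the new classes. To lift
a rotation $\bar g\in\bar G_{\bar\chi}$, take any lift $g\in G_\chi$ and put
$h=g^4$, which is also a lift. If $\bar g$ fixes $B$, then $h$ is even on $C_B$.
If $\bar g$ moves $B$, then $h^3=(g^3)^4$ stabilizes $C_B$ and is even on it.
Multiply $h$ by a suitable element of $\Alt(C_B)$ for one $B$ in each cycle of
$\bar g$ on $\B$. This makes it the identity on the fixed parts and gives it order
three, so it becomes a rotation.

\emph{Step 2.} We show by induction on height that, for each vertex $v$, the
classes below $v$ can be oriented so that $A_v\le G_\chi$. Here $A_v$ is the
automorphism group of the oriented subtree at $v$, extended by the identity.

Consider a class $C=\{c_0,\dots,c_{2r}\}$ of children of $v$. Orient the subtree
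at $c_0$ by induction. For $1\le j\le r$, take a rotation $g_j\in G_\chi$ of
$c_0,c_{2j-1},c_{2j}$, and transport the orientation to the other two subtrees by
$g_j$ and $g_j^2$. If $r\ge1$, orient $C$ arbitrarily. Since $g_j^3=1$ and the
triples share only $c_0$, every $g_j$ preserves all these orientations. The $g_j$
induce $\Alt(C)$ on $C$. Each $A_c$ with $c\in C$ is conjugate to $A_{c_0}$ in
$G_\chi$. Over all classes of children of $v$, these groups and rotations
generate $A_v$, so $A_v\le G_\chi$. The roots have distinct labels, so
$\Aut(F,\omega)\le G_\chi$.

\emph{Running time.} Step 1 has at most $n$ levels. At each level, try all
$2^{O(n)}$ pairs $(B,\psi)$. Stabilizers of sets and colorings have index
$2^{O(n)}$, so orbit enumeration and the Schreier--Sims algorithm compute them and
test (a) and (b) in time $2^{O(n)}$. Finally try all orientations $\omega$, using
Fact~\ref{fact:SW} to test the required inclusion.
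\end{proof}

\subsection{Numbering Two Forests}

We use the following conventions for table programs on $\widehat H$.
\begin{itemize}
\item ``Compute'' means with width bounded by an absolute constant and in time
polynomial in $N$. A computation can be run in parallel for all values of a
bounded tuple of parameters.
\item Data over $[n]$ are kept inside strings and cost no width. A string may hold
$2^{O(n)}$ entries indexed by such data. Fact~\ref{fact:SW} and
Lemma~\ref{lem:forest} may be applied to strings in an instruction
\eqref{eq:update}, with padding to length $N$ if necessary.
\item A subset of $V$ is represented by either of its faces, and a coloring
$V\to[36]$ by six subsets. Membership, Boolean operations, contraction, and sums
and minima over bounded tuples are expressed by \eqref{eq:update} and
\eqref{eq:aggregate}.
\item Suppose that each tuple in a computed nonempty set of auxiliary tuples
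yields a correct answer. Then we take the lexicographically least answer, after
which the auxiliary variables are free for reuse. We call this \emph{minimizing}
over them.
\end{itemize}

Depth-first search is a familiar way to encode graph structure by a few sets
\cite{Courcelle}. We need a version that counts.

\begin{lemma}\label{lem:dfs}
Given tables for two forests $F_0,F_1$ on $V$, one can compute forests
$\bar F_0,\bar F_1$ on $[n]$ and, for some nonempty set $P$ of bijections
$\pi:V\to[n]$ with $\pi F_0=\bar F_0$ and $\pi F_1=\bar F_1$, all the numbers
\[
\nu(\alpha,\beta)=|\{\pi\in P:\pi\alpha=\beta\}|.
\]
Here $\alpha$ ranges over 10-tuples of faces over $V$, and $\beta$ over 10-tuples
of faces over $[n]$.
\end{lemma}

\begin{proof}
Join each vertex to its parents in $F_0$ and $F_1$, obtaining an undirected graph.
A \emph{state} $\sigma=(D,Q)$ consists of a set $D$ of discovered vertices and a
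path $Q$ in $D$. Initially both are empty. A step first deletes the last vertex of
$Q$ repeatedly, as long as that vertex has no neighbor outside $D$. It then
appends an undiscovered neighbor $v$ of the last vertex, or any undiscovered $v$
if the path has become empty, and adds $v$ to $D$. Call the new state $\sigma+v$.
A run of $n$ steps numbers the vertices in order of discovery.

A state is represented by a bounded tuple: the set $D$, the first vertex of $Q$,
and for $i=0,1$ the set of vertices whose edge to their $F_i$-parent lies on $Q$.
Positions along $Q$ are computed from this tuple by iteration.

The \emph{record} of a step lists the two labels of $v$, its position on the new
path, and, for each earlier position on that path, the parent relations that hold
between $v$ and the vertex there. Every neighbor of $v$ discovered before $v$ is
on this path, because a vertex is deleted only when it has no undiscovered
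neighbor. The sequence of records determines, inductively, the numbers of the
vertices on each path. It therefore determines both numbered forests.

By backward induction on $|D|$, compute for every state the lexicographically
least sequence of records that completes it. Let $\rho_1,\dots,\rho_n$ be this
sequence for the initial state. Let $P$ be the set of numberings from runs with
these records, and read off $\bar F_0,\bar F_1$.

To compute $\nu$, contract tuples of faces coordinatewise, leaving a face
unchanged if it does not contain the vertex. Put $\nu_n(\sigma,\alpha,\beta)=1$ if
$\alpha$ and $\beta$ are the same tuple of empty faces, and $0$ otherwise. For
$j=n,\dots,1$ put
\[
\nu_{j-1}(\sigma,\alpha,\beta)=\sum_v\nu_j(\sigma+v,\ \alpha/v,\ \beta/j).
\]
The sum is over the steps $v$ from $\sigma$ with record $\rho_j$ such that $v$
occurs in exactly those coordinates of $\alpha$ in which $j$ occurs in $\beta$.
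A numbering maps one face to another exactly when it matches their underlying sets
and contracting corresponding vertices leaves equal signs. Hence $\nu$ is $\nu_0$
at the initial state. The indices $j$ and $\beta$ are kept in strings, and all
counts are at most $n!$.
\end{proof}

\subsection{Pairs and Sets}

A \emph{probe} is an 8-tuple of faces over $V$. A \emph{profile} of an object $Y$
is a table that assigns to every probe $p$ some copy of $(Y,p)$. Different probes
may use different numberings. For the time bounds, all objects have size
polynomial in $N$.

Lemma~\ref{lem:dfs} gives profiles of $\emptyset$ and of each vertex $v$. Use
edgeless forests, with $v$ marked by its label, and for each $p$ find a tuple
$\bar p$ to which some $\pi\in P$ maps $p$.

\begin{lemma}\label{lem:pair}
From profiles of $Y_0$ and $Y_1$ one can compute a profile of $(Y_0,Y_1)$.
\end{lemma}

\begin{proof}
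\emph{Step 1: replace each object by a forest.} Fix $i\in\{0,1\}$. Obtain a copy
$Y_i^*$ of $Y_i$ by minimizing over its profile. Apply Fact~\ref{fact:SW} and
Lemma~\ref{lem:forest} to $\Aut(Y_i^*)$. This gives $\chi_i^*,F_i^*,\omega_i^*$
with
\begin{equation}\label{eq:sandwich}
\Aut(F_i^*,\omega_i^*)\le G_i:=\Aut(Y_i^*,\chi_i^*)\le\Aut(F_i^*).
\end{equation}
Using the profile and Fact~\ref{fact:SW}, find the colorings $\chi_i$ of $V$ with
$(Y_i,\chi_i)\cong(Y_i^*,\chi_i^*)$. There is at least one. Treat $\chi_i$ as a
parameter, and let $\Lambda_i$ be the set of these isomorphisms. The program does
not store $\Lambda_i$, but it has the following access to it.
\begin{quote}
$(*)$ For any two faces $\alpha,\alpha'$, it can compute
$(\lambda\alpha,\lambda\alpha')$ for some $\lambda\in\Lambda_i$.
\end{quote}
Indeed, $(\chi_i,\alpha,\alpha')$ is a probe. Look up its entry, and map the copy
of $(Y_i,\chi_i)$ in that entry onto $(Y_i^*,\chi_i^*)$ by Fact~\ref{fact:SW}.

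By \eqref{eq:sandwich}, the forest $F_i=\lambda^{-1}F_i^*$ is the same for all
$\lambda\in\Lambda_i$. Applying $(*)$ to one-vertex faces gives tables for its
labels and parent relation. Let
\[
R_i=\{\lambda^{-1}\omega_i^*:\lambda\in\Lambda_i\}.
\]
This is a nonempty set of orientations of $F_i$. It is not stored either.

\emph{Step 2: measure products of orientations.} Let $\omega$ be an orientation
of an odd forest, and $\alpha$ a face. Suppose that the underlying set of $\alpha$
is $\bigcup_{C\in Z}(C\setminus\{v_C\})$, where $Z$ is a set of classes of size at
least three and $v_C\in C$. Then $Z$ and the $v_C$ are unique. Define
$\langle\omega,\alpha\rangle\in\{\pm1\}$ by
\[
\bigwedge_{C\in Z}\bigl(\omega(C)/v_C\bigr)=\langle\omega,\alpha\rangle\,\alpha .
\]
Each factor has an even number of vertices, so the order of the factors does not
matter. For all other faces put $\langle\omega,\alpha\rangle=0$. This pairing is
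invariant under isomorphisms. Consequently, for every $\lambda\in\Lambda_i$,
\[
r_i(\alpha):=\sum_{\omega\in R_i}\langle\omega,\alpha\rangle
=\sum_{\omega\in G_i\omega_i^*}\langle\omega,\lambda\alpha\rangle .
\]
The orbit $G_i\omega_i^*$ consists of at most $2^n$ objects over $[n]$. So $(*)$
lets us compute the table $r_i$.

\emph{Step 3: find a joint copy of the oriented forests.} Apply
Lemma~\ref{lem:dfs} to $F_0,F_1$. Given a probe $p$, use $\nu$ to find the least
$\bar p$ for which $P'=\{\pi\in P:\pi p=\bar p\}$ is nonempty. Let $J_i$ be the
set of classes of $\bar F_i$ of size at least three, and let $J=J_0\sqcup J_1$.
Then $|J|\le n$. Write $C^\uparrow$ for the increasing orientation of
$C\subseteq[n]$. A pair of orientations of $\bar F_0,\bar F_1$ is described by a
vector $s\in\{\pm1\}^J$, the class $C$ having orientation $s_CC^\uparrow$. Put
\[
\mu(s)=\bigl|\{(\pi,\omega_0,\omega_1)\in P'\times R_0\times R_1:
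(\pi\omega_0,\pi\omega_1)\text{ has vector }s\}\bigr|.
\]
For $Z\subseteq J$ let
$\beta_i^Z=\bigwedge_{C\in Z\cap J_i}(C^\uparrow/\min C)$. For a triple counted by
$\mu(s)$ we have
\[
\prod_{C\in Z\cap J_i}s_C=\langle\pi\omega_i,\beta_i^Z\rangle
=\langle\omega_i,\pi^{-1}\beta_i^Z\rangle .
\]
Sum over all triples, and group the numberings by the faces
$\alpha_i=\pi^{-1}\beta_i^Z$. This gives
\begin{equation}\label{eq:fourier}
\sum_s\mu(s)\prod_{C\in Z}s_C
=\sum_{\alpha_0,\alpha_1}
\nu\bigl((p,\alpha_0,\alpha_1),(\bar p,\beta_0^Z,\beta_1^Z)\bigr)\,
r_0(\alpha_0)\,r_1(\alpha_1).
\end{equation}
The right side is a sum of known table entries over only two faces. We can thus
compute all $2^{|J|}$ Fourier coefficients of $\mu$, and recover $\mu$ by Fourier
inversion inside one string. Take the least $s$ with $\mu(s)>0$. It describes
orientations $\bar\omega_0,\bar\omega_1$ for which there exist a single
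$\pi\in P'$ and elements $\lambda_i\in\Lambda_i$ with
$\bar\omega_i=\pi\lambda_i^{-1}\omega_i^*$ for $i=0,1$.

\emph{Step 4: restore the objects.} The map $\pi\lambda_i^{-1}$ is an isomorphism
from $(F_i^*,\omega_i^*)$ to $(\bar F_i,\bar\omega_i)$. Both are objects over
$[n]$, so we can compute some such isomorphism $\tau_i$. It differs from
$\pi\lambda_i^{-1}$ by an element of $\Aut(F_i^*,\omega_i^*)$, which fixes $Y_i^*$
by \eqref{eq:sandwich}. Hence $\tau_iY_i^*=\pi Y_i$, and
\[
\bigl((\tau_0Y_0^*,\tau_1Y_1^*),\bar p\bigr)=\pi\bigl((Y_0,Y_1),p\bigr).
\]
Minimizing over $\chi_0,\chi_1$ gives the required profile.
\end{proof}

The probes in the output of Lemma~\ref{lem:pair} have the same length as those in
its input, so the lemma can be iterated. If $Y_0,Y_1$ are sets, a profile of their
pair also gives a profile of $Y_0\cup Y_1$.

\begin{lemma}\label{lem:set}
Let the members of a set $\X$ be named by elements of the universe, specified by a
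table. From profiles of all members one can compute a profile of $\X$.
\end{lemma}

\begin{proof}
For $S\subseteq V$ write $X\sim_SX'$ if a permutation that fixes $V\setminus S$
pointwise maps $X$ to $X'$. For $X\in\X$, $w\in S$ and $U\subseteq S$ define
\begin{align*}
\X[X,S]&=\{X'\in\X:X\sim_SX'\},\\
\X[X,S,w,U]&=\{X'\in\X:(u\,w)X\sim_{S\setminus\{w\}}X'\text{ for some }u\in U\},
\end{align*}
where $(w\,w)$ is the identity. Membership in these sets is computable. Indeed,
Lemma~\ref{lem:pair} gives a copy of $(X,X',S,u,w)$. On that copy the condition is
an isomorphism test with the fixed points individualized, to which
Fact~\ref{fact:SW} applies.

We compute profiles of all these sets by induction on $|S|$, and for each $|S|$ by
induction on $|U|$.
\begin{itemize}
\item $\X[X,\emptyset]=\{X\}$ and $\X[X,S,w,\emptyset]=\emptyset$.
\item $\X[X,S,w,\{u\}]$ is empty, or equals $\X[X',S\setminus\{w\}]$ for each of
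its members $X'$. Minimize over $X'$.
\item For $|U|\ge2$ and $u\in U$, the set $\X[X,S,w,U]$ is the union of
$\X[X,S,w,U\setminus\{u\}]$ and $\X[X,S,w,\{u\}]$. Apply Lemma~\ref{lem:pair} and
minimize over $u$.
\item Since $\Sym(S)=\bigcup_{u\in S}\Sym(S\setminus\{w\})\,(u\,w)$, we have
$\X[X,S]=\X[X,S,w,S]$ for each $w\in S$. Minimize over $w$.
\end{itemize}
There are $O(n^2)$ stages, each with a bounded tuple of parameters. The sets
$\X[X,V]$ are the isomorphism classes in $\X$. They are linearly ordered by the
canonical forms of their members, which Fact~\ref{fact:SW} computes from copies.
Unite them one at a time in this order, using Lemma~\ref{lem:pair}.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}

\begin{proof}
We have profiles of the vertices and of $\emptyset$. Process the other nodes by
increasing height in the membership relation, applying Lemma~\ref{lem:set} in
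parallel to all nodes of one height. Then apply Lemma~\ref{lem:pair} to $\E$ and
each node $X$, and minimize over probes. This gives a copy of $(\E,X)$.

Between stages, the program keeps only profiles indexed by a bounded number of
nodes, vertices and subsets, and by a number. Each stage reuses the same working
tables. So the width is an absolute constant $k$. Each profile entry is a copy of
a probe together with a node, a pair of nodes, or a subset of a node. We store
equal subobjects once, so these entries have length polynomial in $N$, uniformly
over the stages. There are polynomially many stages. The total time is
$N^{O(1)}=2^{O(n)}m^{O(1)}$.

Isomorphisms preserve labels and table entries, so the copy for $X=\E$ is a
canonical form. Conversely, by Proposition~\ref{prop:tables}, nodes with equal
labels receive the same copy, and undistinguished structures have the same
canonical form. Both remaining assertions follow.
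\end{proof}

\subsection{Proof for Theorem~\ref{thm:lower}}

\begin{proof}
\emph{Construction.} Let $Z=\{0,\dots,k\}$. For each two-element subset $\{y,z\}$
of $Z$ take a set $B_{yz}$. Choose these sets disjoint, with distinct sizes in
$[2^k,2^{k+1})$. This is possible because $\binom{k+1}2\le2^k$. Their union $V$
has $n=\Theta(k^22^k)$ elements. Fix a linear order on $V$. Let
$U_z=\bigcup_{y\ne z}B_{yz}$, and let $c_z$ be the family of nonempty initial
segments of $U_z$.

Let $\Gamma=\prod\Sym(B_{yz})$. For $\gamma\in\Gamma$, let
$\delta_z(\gamma)\in\mathbb F_2$ be its parity on $U_z$. Call $\gamma c_z$ a
\emph{chain at $z$}. It determines $\gamma$ on $U_z$. For
$\varepsilon\in\mathbb F_2^Z$ put
\[
\E_\varepsilon=\{\gamma c_z:z\in Z,\ \gamma\in\Gamma,\
\delta_z(\gamma)=\varepsilon_z\}.
\]
Then $\gamma\E_\varepsilon=\E_{\varepsilon+\delta(\gamma)}$. Let $H_1=(V,\E_0)$
and $H_2=(V,\E_{e_0})$, where $e_z$ is the unit vector at $z$. There are at most
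$(2^{k+1})^{k2^{k+1}}\le2^{4n}$ chains at each $z$, so both have size $2^{O(n)}$.

An isomorphism $H_1\to H_2$ would permute the sets $U_z$, which are the largest
members of the chains. It would therefore permute their intersections $B_{yz}$.
These have distinct sizes, so it would lie in $\Gamma$. But
$\sum_z\delta_z(\gamma)=0$ for every $\gamma\in\Gamma$, since each $B_{yz}$ is
counted twice. Hence $H_1\not\cong H_2$.

The subsets of $V$ that occur as nodes are the same in $H_1$ and $H_2$, and they
form a $\Gamma$-invariant family. Indeed, any subset is fixed by some
transposition within $B_{yz}$, and this transposition changes the parity of a
chain at $z$.

\emph{The game.} In each round of the bijective $k$-pebble game, Spoiler lifts a
pair of pebbles and Duplicator gives a bijection between the universes. Spoiler
then places the pair on an element and its image. Duplicator wins if the pebbles
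always define a partial isomorphism.

She always matches $\E_0$ with $\E_{e_0}$. She also maintains $\gamma\in\Gamma$
and $z\in Z$ such that
\begin{itemize}
\item $\delta(\gamma)=e_0+e_z$;
\item no chain at $z$ is pebbled;
\item every pebbled element $x\ne\E_0$ is matched with $\gamma x$.
\end{itemize}
Such a position is a partial isomorphism. Initially $\gamma=1$ and $z=0$.

After a pair is lifted, at most $k-1$ remain. Choose $y\ne z$ with no pebbled
chain at $y$. The pebbled subsets and vertices of $H_1^+$ cut $B_{yz}$ into at
most $2^{k-1}$ parts, so some part contains two points $u,v$. The transposition
$(u\,v)$ fixes all pebbled subsets and vertices. It also fixes all pebbled chains,
since they do not involve $B_{yz}$. Thus $\gamma'=\gamma\circ(u\,v)$ agrees with
$\gamma$ on these elements, and $\delta(\gamma')=e_0+e_y$.

Duplicator maps the chains at $z$ by $\gamma'$, and maps all other chains, subsets
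and vertices by $\gamma$. The parities show that this is a bijection onto $H_2^+$.
If Spoiler picks a chain at $z$, she continues with $(\gamma',y)$. Otherwise she
continues with $(\gamma,z)$. The invariant is preserved, so $k$-GWL does not
distinguish $H_1^+$ and $H_2^+$.

\emph{Upper bound.} Take as parameters $\lceil\log_2n\rceil$ subsets that separate
all vertices. They define a numbering of $V$. With $O(1)$ further variables, a
table program computes the image of every node under this numbering, by induction
on height. Minimize over the parameters and apply Proposition~\ref{prop:tables}.
\end{proof}

\subsection{Proof for Corollary~\ref{cor:groups}}

\begin{proof}
Signals in one orbit clearly have the same multisets of labels. For the converse,
fix a tuple $t$ listing $V$ and a point $x_j$ in the $j$-th orbit of $\Gamma$ on
$I$. For $x$ in this orbit define the object
\[
\iota(x)=\bigl(j,\{\gamma t:\gamma\in\Gamma,\ \gamma x_j=x\}\bigr).
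\]
The map $\iota$ is injective and $\Gamma$-equivariant. A permutation of $V$ that
maps some $\iota(x)$ to some $\iota(x')$ maps a tuple $\gamma t$ to a tuple
$\gamma't$, and so lies in $\Gamma$. Therefore two signals $S,S'$ are in one
$\Gamma$-orbit exactly when the sets $\iota(S)$ and $\iota(S')$ are isomorphic.

The initial labels determine equality and the relations on faces. For a probe $p$,
the $\Gamma$-orbit of $(x,p)$ determines the least copy of $(\iota(x),p)$. So the
initial labels also supply a profile of every $\iota(x)$. The program of
Lemma~\ref{lem:set} now produces a copy of $\iota(S)$. Its width does not depend
on the sizes of the objects, and no time bound is needed here.
Proposition~\ref{prop:tables} completes the proof.
\end{proof}

\subsection{Proof for Corollary~\ref{cor:cpt}}

\begin{proof}
By Theorem~\ref{thm:main} and Proposition~\ref{prop:tables}, FPC defines a copy of
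$H$ in $\widehat H$, and hence an ordered copy of $\widehat H$. The
Immerman--Vardi theorem gives the first assertion.

A choiceless program builds the faces as sets, by increasing cardinality. Suppose
that the faces of all proper subsets of $S$ have been built. For every $v\in S$
and each orientation $\beta$ of $S\setminus\{v\}$, it forms $v\wedge\beta$ from
\[
(v\wedge\beta)/v=\beta,\qquad
(v\wedge\beta)/u=-\bigl(v\wedge(\beta/u)\bigr)\quad(u\in S\setminus\{v\}).
\]
The faces on the right are already available, and negation selects the other face
on the same set. This constructs $\widehat H$ with $2^{O(n)}m^{O(1)}$ steps and
objects. The program then evaluates the FPC definition. For $n\le c\log m$ the cost
is polynomial, and any polynomial-time algorithm can be run on the resulting copy.

For the last assertion, let $V$ be the marked set. Run color refinement for $M$
rounds, giving each $v\in V$ the object $v$ as its initial color and all other
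vertices the color $\emptyset$. A new color is the pair of the old color and the
multiset of neighboring colors. These colors are objects over $V$ with
polynomially many nodes in total, and they are constructed without choices. By
hypothesis the final colors are distinct. Replacing each vertex by its final color
turns the marked graph into an object over $V$ of polynomial size. A copy of this
object yields an ordered copy of the marked graph, in time $2^{O(|V|)}M^{O(1)}$.
\end{proof}

\end{document}
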